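# A Sharp Factor of Two Between Static and Transient Margins of Droop-Controlled Inverter Networks under Step Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith, Jafarpour, and Bullo used the maximum frequency deviation to certify that a network of droop-controlled inverters withstands every sufficiently small step in its power injections. We determine how much room this certificate leaves. We use their first-order, constant-voltage model, with steps measured in the droop-weighted ∞-norm and angle limits no larger than the critical arc lengths. Evaluated exactly, their certificate reaches at least half of the *static margin*, the size below which every step admits a synchronous state within the limits. We prove that no certificate can guarantee a larger fraction. A balanced step barely exceeding half of the static margin can violate the limits in a lossless network with one cycle, or in a tree with arbitrarily small loss angles. With limits of π/2, such a step can destroy frequency synchronization permanently, even with identical lossless lines and identical droop coefficients. For lossless trees, however, we certify 80% of the static margin at any size and loading, and over 97% when the limits are at most 60°.

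## I. Introduction

A security assessment can ask two questions about a set of disturbances. The static question is whether each disturbance leaves the grid with an acceptable operating point. The transient question is whether the grid reaches that point without violating a constraint. The static question is much better understood [1]–[5], so it is useful to know what its answer implies about transients.

Inertia is a familiar reason for the two answers to differ. Swings overload lines that are safe at steady state [6], and robustness certificates for the swing equations must allow for them [7]–[9]. Without inertia, one might expect the difference to disappear. A single converter with first-order power control, for instance, approaches its new equilibrium without overshoot [10].

For inertia-free networks, Smith, Jafarpour, and Bullo [11] showed that the maximum frequency deviation cannot increase while line angles stay below their critical arc lengths. They deduced that all injection steps below an explicit threshold are safe. Their argument loses a factor of two to the triangle inequality, and they give no converse. This leaves open whether a finer analysis could certify everything that a static analysis accepts.

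A line angle that overshoots its own final value does not settle the matter. A counterexample must overshoot the *worst* final value over the whole disturbance set.

*Contributions.* We first observe that the threshold of [11] lies between one half of the static margin and the static margin itself. This follows quickly from known facts.

The main contribution is to prove that one half is optimal. It is optimal for lossless networks with a single cycle, and for trees with arbitrarily small loss angles, however tight the angle limits are. With limits of π/2, it remains optimal even if the transient is only required to synchronize eventually. To our knowledge, no such lower bound was previously known for this model.

Finally, we show that the certificate does improve when cycles and losses are both absent. The improvement rests on a size-independent bound for the transient power transfer across any cut of a lossless network.

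*Organization.* Section II defines the two margins. Section III compares them and states the optimality theorems. Section IV treats lossless trees, and Section V builds the worst-case networks. Two approximation lemmas are proved in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notation

The graph $G=(\mathcal V,\mathcal E)$ is connected, with $n\ge2$ buses and incidence matrix $B$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_A$ for the indicator of $A\subseteq\mathcal V$. The half-spread
$$\operatorname{sp}(x)=\tfrac12\big(\max_i x_i-\min_i x_i\big)=\min_{\omega\in\mathbb R}\|x-\omega\mathbf 1\|_\infty$$
is a norm on $\mathbb R^n/\operatorname{span}(\mathbf 1)$. Statements made *modulo rotation* refer to this quotient.

### B. Model

*Dynamics.* In a frame rotating at the nominal frequency, the model of [11] is
$$\dot\theta=v(\theta)+\xi,\qquad v_i(\theta)=\frac1{d_i}\Big(p_i-\sum_{j\sim i}a_{ij}\sin(\theta_i-\theta_j-\phi_{ij})\Big).\tag{1}$$
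Here $d_i>0$ is the inverse droop coefficient, $a_{ij}>0$, and $|\phi_{ij}|<\pi/2$. A line is *lossless* if $a_{ij}=a_{ji}$ and $\phi_{ij}=\phi_{ji}=0$. It has *loss angle* $\phi$ if $a_{ij}=a_{ji}$ and $\phi_{ij}=\phi_{ji}=\phi$.

The trajectory starts at a pre-fault state $\theta^0$ with $v(\theta^0)=0$. The constant *disturbance* $\xi$ represents a step of $d_i\xi_i$ in the injection at bus $i$. It is *balanced* if $\sum_i d_i\xi_i=0$. We put $D=\operatorname{diag}(d_i)$.

*Angle limits.* We lift phases to $\mathbb R^n$. If $y^0$ is the vector of pre-fault line angles, the line angles at $\theta$ are $y=y^0+B^{\mathsf T}(\theta-\theta^0)$. Each line $e=\{i,j\}$ has a limit $\gamma_e$ with
$$|y_e^0|<\gamma_e\le\frac\pi2-\max\{|\phi_{ij}|,|\phi_{ji}|\}.$$
The upper bound is the critical arc length of [11]. The admissible set
$$S=\{\theta\in\mathbb R^n:\ |y_e|<\gamma_e\text{ for all }e\}$$
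is open, convex, and bounded modulo rotation. It lifts the phase-cohesive part of the initial winding cell.

*Limitations of the model.* Equation (1) omits voltage dynamics, measurement filters, and line dynamics. All of our results concern this model and a single step in the injections.

### C. Problem Statement

**Definition 1 (Margins).** A disturbance $\xi$ is *feasible* if $v(\theta)+\xi\in\operatorname{span}(\mathbf 1)$ for some $\theta\in S$. It is *safe* if the trajectory of (1) stays in $S$ and $\dot\theta(t)$ converges to a multiple of $\mathbf 1$.

The *static margin* $r_{\rm st}$ is the largest $r$ such that every $\xi$ with $\|\xi\|_\infty<r$ is feasible. The *transient margin* $r_{\rm tr}$ is the largest $r$ such that every such $\xi$ is safe.

A synchronous state in $S$ is locally exponentially stable modulo rotation, because its Jacobian is the negated Laplacian of a strongly connected digraph.

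In this notation, the robustness certificate of [11, Section V-B] reads
$$r_{\rm tr}\ge\rho/2,\qquad \rho=\min_{\theta\in\partial S}\|v(\theta)\|_\infty.\tag{2}$$

**Problem 1.** What is the largest fraction of $r_{\rm st}$ that can be certified for every network? Which classes of networks allow a larger fraction?

## III. Main Theoretical Results

### A. Comparing the Margins

The first lemma restates the mechanism of [11].

**Lemma 2 (Frequency Dynamics).** *While the trajectory remains in $\operatorname{cl}S$, there are row-stochastic matrices $P(t)$ such that*
$$\dot\theta(t)=P(t)\xi,\qquad v(\theta(t))=-(I-P(t))\xi.$$
*If the trajectory stays in $S$ with its line angles bounded away from their limits, then $\xi$ is safe.*

*Proof.* Differentiating (1) gives $\ddot\theta=-D^{-1}L(t)\dot\theta$, where $L(t)$ is the Laplacian with weights $a_{ij}\cos(\theta_i-\theta_j-\phi_{ij})\ge0$. Let $P(t)$ be the transition matrix of this equation, and note that $\dot\theta(0)=\xi$. Under the last hypothesis, the weights are bounded above and away from zero on a fixed connected graph. Hence $\dot\theta$ converges to consensus [12]. ∎

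The next lemma uses the uniqueness of cohesive synchronous states in a winding cell (see [3], [4]). We include the standard maximum-principle argument.

**Lemma 3 (Static Margin).**

1. *For $\theta\in\operatorname{cl}S$, we have $\|v(\theta)\|_\infty\le2\operatorname{sp}(v(\theta))$.*
2. *The margins satisfy $r_{\rm tr}\le r_{\rm st}=\min_{\partial S}\operatorname{sp}(v)$.*
3. *There is a continuous curve in $\operatorname{cl}S$ from $\theta^0$ to $\partial S$ on which $\operatorname{sp}(v)\le r_{\rm st}$.*

*Proof.* Let $\theta,\theta'\in\operatorname{cl}S$ with $\theta-\theta'$ nonconstant. Some bus $i$ maximizes $\theta-\theta'$ and has a neighbor that does not. Every sine in (1) is strictly increasing on the admissible range, so $v_i(\theta)<v_i(\theta')$. The reverse inequality holds at a suitable minimizer. Thus $v(\theta)-v(\theta')$ has entries of both signs, and taking $\theta'=\theta^0$ proves statement 1.

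It also follows that, modulo rotation, $-v$ is a homeomorphism from $\operatorname{cl}S$ onto a compact set $W$. By invariance of domain, it maps $S$ onto $\operatorname{int}W$ and $\partial S$ onto $\partial W$. The feasible disturbances are those whose classes lie in $\operatorname{int}W$. Hence $r_{\rm st}$ is the distance from $0$ to $\partial W$ in the norm $\operatorname{sp}$.

The class of a safe disturbance lies in $W$, since $W$ is closed. The open ball of radius $r_{\rm tr}$ therefore lies in $W$, and so in $\operatorname{int}W$. This proves statement 2. For statement 3, take the preimage of the segment from $0$ to a nearest point of $\partial W$. ∎

**Theorem 4 (Two-Sided Bound).** *Every network of Section II satisfies*
$$r_{\rm st}/2\le\rho/2\le r_{\rm tr}\le r_{\rm st}\le\rho.$$

*Proof.* Suppose $\|\xi\|_\infty<\rho/2$. Lemma 2 confines the trajectory to $\{\theta\in\operatorname{cl}S:\|v\|_\infty\le2\|\xi\|_\infty\}$. This set is compact modulo rotation and misses $\partial S$, so $\xi$ is safe. This recovers (2). The other inequalities follow from Lemma 3 and $\operatorname{sp}(v)\le\|v\|_\infty$. ∎

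Thus (2) can never be improved by more than a factor of two.

The coefficient $1/2$ in front of $\rho$ is tight for an elementary static reason. For two buses joined by a lossless line, $r_{\rm st}/\rho\to1/2$ as $d_1/d_2\to0$. That example says nothing about transients, and it leaves open whether $r_{\rm tr}=r_{\rm st}$ always holds.

### B. Optimality of the Factor of Two

**Theorem 5 (Violation of Angle Limits).** *Let $\varepsilon>0$ and $\gamma\in(0,\pi/2]$. Each of the following classes contains a network, with all limits equal to $\gamma$, in which a balanced disturbance with*
$$\|\xi\|_\infty\le(\tfrac12+\varepsilon)\,r_{\rm st}$$
*drives a line angle beyond its limit:*

1. *lossless networks with exactly one cycle and no pre-fault flows;*
2. *networks with identical lossless lines, identical droop coefficients, and no pre-fault flows;*
3. *trees in which each line is lossless or has loss angle $\phi$, for any prescribed $\phi>0$ with $\gamma\le\pi/2-\phi$.*

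*Consequently, the infimum of $r_{\rm tr}/r_{\rm st}$ over each class is exactly $1/2$.*

The next theorem shows that the failure need not be temporary.

**Theorem 6 (Permanent Loss of Synchronism).** *For every $\varepsilon>0$, there are a network with identical lossless lines, identical droop coefficients, and all limits equal to $\pi/2$, and a balanced disturbance with $\|\xi\|_\infty\le(\frac12+\varepsilon)r_{\rm st}$, such that two buses $i,j$ satisfy*
$$\liminf_{t\to\infty}\big(\dot\theta_i(t)-\dot\theta_j(t)\big)>0.$$

In this network, every disturbance up to almost twice the size of $\xi$ admits a stable cohesive operating point. Both theorems are proved in Section V.

## IV. Improved Guarantees for Lossless Radial Networks

For a nonempty proper subset $A\subset\mathcal V$, define
$$d_A=\sum_{i\in A}d_i,\qquad \Gamma(A)=\frac{2d_Ad_{\mathcal V\setminus A}}{d_{\mathcal V}}.$$
In a lossless tree, let $A_e$ be one side of line $e$. Let $f_e=a_e\sin y_e$ be its flow, and let $m_e=a_e\sin\gamma_e-|f_e^0|$ be its spare capacity.

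**Theorem 7 (Radial Certificate).** *In every lossless tree, $r_{\rm st}=\min_e m_e/\Gamma(A_e)$, and*
$$r_{\rm tr}\ge\max\Big\{\frac45,\ \frac1{1+\tau^2}\Big\}\,r_{\rm st},\qquad \tau=\frac{1-\sqrt{\cos\gamma_{\max}}}{1+\sqrt{\cos\gamma_{\max}}},$$
*where $\gamma_{\max}=\max_e\gamma_e$.*

The formula for $r_{\rm st}$ comes from the known synchronization condition for trees [1]. The certified fraction exceeds $0.998$ for $\gamma_{\max}=30^\circ$ and $0.971$ for $\gamma_{\max}=60^\circ$.

If a minimizing line splits $d_{\mathcal V}$ evenly, the worst static disturbance is balanced and $\rho=r_{\rm st}$. For such trees and moderate limits, Theorem 7 nearly doubles (2).

The proof uses a bound that holds on every topology. For $\kappa\ge1$, put $\tau_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Lemma 8 (Transfers Across Cuts).** *Suppose that a trajectory of a lossless network stays in $S$ on $[0,t]$. Suppose also that, for each line, any two values of $\cos y_e$ on this interval have ratio at most $\kappa$. Then the total flow out of $A$ at time $t$ differs from its pre-fault value by at most*
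$$(1+\tau_\kappa^2)\,\Gamma(A)\,\|\xi\|_\infty.$$

In the rest of this section, inner products, adjoints, means, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use the probability weights $d_i/d_{\mathcal V}$. If $L(t)$ were constant, $P(t)$ would be positive semidefinite. The next lemma shows that this property nearly survives time variation.

**Lemma 9 (Near-Positivity).** *Under the hypotheses of Lemma 8, $\langle x,P(t)x\rangle\ge-\tau_\kappa^2\|x\|_2^2$ for every $x$.*

*Proof.* Let $u_1,u_2$ start at $x$ and solve
$$u_1'(s)=-D^{-1}L(s)u_1(s),\qquad u_2'(s)=-D^{-1}L(t-s)u_2(s).$$
Each $D^{-1}L(s)$ is self-adjoint, so $\langle u_2(t-s),u_1(s)\rangle$ is constant in $s$. Hence
$$\langle x,P(t)x\rangle=\langle u_1(t/2),u_2(t/2)\rangle.$$

Put $\beta=(\sqrt\kappa+1/\sqrt\kappa)/2$ and
$$U(s)=\beta\big(\|u_1(s)\|_2^2+\|u_2(s)\|_2^2\big)-2\langle u_1(s),u_2(s)\rangle.$$
On a given line, let $c_1,c_2$ be the weights in $L(s)$ and $L(t-s)$, and let $g_1,g_2$ be the differences of $u_1$ and $u_2$. This line contributes
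$$-\frac2{d_{\mathcal V}}\Big[\beta(c_1g_1^2+c_2g_2^2)-(c_1+c_2)g_1g_2\Big]$$
to $U'(s)$. The bracket is nonnegative, because $c_1+c_2\le2\beta\sqrt{c_1c_2}$. Therefore $U(t/2)\le U(0)=2(\beta-1)\|x\|_2^2$.

If $\langle u_1(t/2),u_2(t/2)\rangle=-m<0$, the Cauchy–Schwarz inequality gives $U(t/2)\ge2(\beta+1)m$. The claim follows from $(\beta-1)/(\beta+1)=\tau_\kappa^2$. ∎

*Proof of Lemma 8.* Write $P=P(t)$ and $\alpha=d_A/d_{\mathcal V}$. By Lemma 2, the change in the flow is
$$-\sum_{i\in A}d_iv_i(\theta(t))=d_{\mathcal V}\langle\mathbf 1_A-P^*\mathbf 1_A,\xi\rangle.$$
Both $P$ and $P^*$ are row-stochastic and preserve the mean. Thus $P^*\mathbf 1_A$ has entries in $[0,1]$ and mean $\alpha$. With $x=\mathbf 1_A-\alpha\mathbf 1$, we obtain
$$\|\mathbf 1_A-P^*\mathbf 1_A\|_1=2\big(\alpha-\langle\mathbf 1_A,P\mathbf 1_A\rangle\big)=2\big(\alpha(1-\alpha)-\langle x,Px\rangle\big).$$
Now apply Lemma 9, using $\|x\|_2^2=\alpha(1-\alpha)$ and $\Gamma(A)=2d_{\mathcal V}\alpha(1-\alpha)$. ∎

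*Proof of Theorem 7.* In a synchronous state, the common frequency is the mean $\bar\xi$. The flow out of $A_e$ therefore changes by $\sum_{i\in A_e}d_i(\xi_i-\bar\xi)$. On a tree, $\xi$ is feasible exactly when all the resulting flows satisfy $|f_e|<a_e\sin\gamma_e$. Over $\|\xi\|_\infty\le r$, the change ranges over $[-r\Gamma(A_e),r\Gamma(A_e)]$. This proves the formula for $r_{\rm st}$.

If $\gamma_{\max}<\pi/2$, Lemma 8 applies with $\kappa=1/\cos\gamma_{\max}$, for which $\tau_\kappa=\tau$. When $(1+\tau^2)\|\xi\|_\infty<r_{\rm st}$, all flows stay bounded away from their limits. Lemma 2 then shows that $\xi$ is safe.

It remains to prove the bound $4/5$. Let $\|\xi\|_\infty\le\frac45r_{\rm st}$, and suppose there is a first time at which $|f_e-f_e^0|=\frac{12}{13}m_e$ for some line.

For every line, $a_e^2\cos^2y_e=a_e^2-f_e^2$ is a nonnegative concave function of $f_e$ on $[f_e^0-m_e,f_e^0+m_e]$. Its values on the middle $12/13$ of this interval therefore have ratio at most
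$$\frac{1+12/13}{1-12/13}=25.$$
So Lemma 8 applies up to that time with $\kappa=5$. Since $\tau_5^2<0.15$, it gives $|f_e-f_e^0|\le0.92\,m_e<\frac{12}{13}m_e$, a contradiction. Lemma 2 again shows that $\xi$ is safe. ∎

## V. Constructing Worst-Case Networks

### A. Building Blocks

*Prototypes.* We design the examples with idealized edges and then replace those edges by ordinary lines.

A *prototype* is a network whose edges are lossless lines and *links*. A link $\{i,j\}$ has a weight $c>0$ and a parameter $\chi\ge0$. The power entering it from either end $i$ is $cE_\chi(\theta_i-\theta_j)$, where
$$E_0(x)=x,\qquad E_\chi(x)=\frac{e^{\chi x}-1}{\chi}\quad(\chi>0).$$
Links have $\chi=0$ unless stated otherwise. We require that $y^0=B^{\mathsf T}\theta^0$ and that the two ends of each link have equal pre-fault phases.

All lines have limit $\gamma$, where $\gamma\le\pi/2-\arctan\chi$ for every link. The phase differences across links have a common limit $C$, which may be large. We write $\widehat S$ for the resulting admissible set and $F$ for the vector field corresponding to $v$, and we put
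$$\hat r=\min_{\partial\widehat S}\operatorname{sp}(F).$$
All flows are increasing on $\operatorname{cl}\widehat S$. The proof of Lemma 3 therefore gives $\|F\|_\infty\le2\operatorname{sp}(F)$ there.

The *$\ell$-th realization* replaces each link by a path of $\ell$ lines with loss angle $\arctan\chi$, coefficient $a=\ell c\sqrt{1+\chi^2}$, and limit $\gamma$. Each new bus has $d=\ell^{-2}$ and the pre-fault phase of the ends of its link. The constants $p_i$ are chosen to keep the pre-fault state at equilibrium. A realization is an instance of (1).

**Lemma 10 (Realization).** *Fix a prototype.*

1. *The static margins of its realizations satisfy $\liminf_{\ell\to\infty}r_{\rm st}\ge\hat r$.*
2. *Fix $\eta>0$ and a disturbance $\xi$, extended by zero to the new buses. For all large $\ell$, the phases of the original buses satisfy*
$$\|\dot\theta-F(\theta)-\xi\|_\infty\le\eta$$
*on every interval $[0,t]$ during which all link differences have magnitude at most $C$. The angles of the original lines are unrestricted.*

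**Lemma 11 (Identical Components).** *Consider a lossless network with rational $d_i$ and $a_{ij}$, a common limit $\gamma$, and $y^0=B^{\mathsf T}\theta^0$. For each $\delta>0$, its buses can be replaced by classes of buses to obtain a lossless network such that:*

1. *all lines are identical, with limit $\gamma$, and all droop coefficients are identical;*
2. *copying the pre-fault phases and any disturbance onto the classes copies the entire trajectory, and balanced disturbances stay balanced;*
3. *the static margin is at least the original margin minus $\delta$.*

Both lemmas are proved in the Appendix.

*Delay line.* We also need a bus whose frequency switches abruptly at a prescribed time $T_1$. We use Erlang's classical approximation of a delay by a cascade of first-order stages.

Given integers $M,N$, take buses $z_0,\dots,z_{N+1}$, with $d_{z_j}=M^{j+1}$ for $j\le N$. For $j<N$, join $z_j$ to $z_{j+1}$ by a link of weight $(N/T_1)M^{j+1}$. Join $z_N$ to $z_{N+1}$ by a link of weight $1$. The rest of the network is attached at $z_0$.

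The disturbance pattern $\zeta$ is $+1$ at $z_0,\dots,z_{N-1}$ and $-1$ at $z_N$. The last bus serves only for balance. We let $d_{z_{N+1}}$ be the sum of all other $d_i$, and we choose $\zeta_{z_{N+1}}\in[-1,1]$ so that the full disturbance is balanced.

**Lemma 12 (Delay).** *Fix $N$, $T\ge T_1$, and $|s|\le1$. Suppose that the delay line starts with zero phases and is driven by $s\zeta$. Suppose that on $[0,T]$ it obeys the equations of the isolated delay line, up to additive errors $O(1/M)$. Then*
$$\limsup_{M\to\infty}\ \sup_{t\le T}\big|\theta_{z_0}(t)-s(T_1-|t-T_1|)\big|\le2T_1/\sqrt N.$$

*Proof.* As $M\to\infty$, the equations converge to
$$\dot\theta_{z_j}=s+\frac N{T_1}(\theta_{z_{j+1}}-\theta_{z_j})\quad(j<N),\qquad\dot\theta_{z_N}=-s,$$
and the solutions converge uniformly on $[0,T]$. In the limit, $\theta_{z_0}(t)=s\,\mathbb E[Z-|t-Z|]$, where $Z$ is a sum of $N$ independent exponential variables of mean $T_1/N$. Finally, $\mathbb E|Z-T_1|\le T_1/\sqrt N$. ∎

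### B. A Single Cycle

We attach two branches to the delay line. They respond equally to a constant frequency at $z_0$, so the delay line does not affect their phase difference at steady state. However, one branch responds mostly to the recent past and the other to the distant past. A well-timed switch makes their responses add.

**Lemma 13 (Overshoot Between Two Buses).** *For each $\delta>0$, there are a tree of links with $\chi=0$ and rational data, nonadjacent buses $1,2$ with $d_1=d_2=1$, and a balanced $\zeta$ with $\|\zeta\|_\infty=1$, with the following properties. Write $Q\theta$ for the vector field, and let $\dot x=Qx+\zeta$ with $x(0)=0$. Then:*

1. *$|\theta_1-\theta_2|\le2\operatorname{sp}(Q\theta)$ for every $\theta$;*
2. *$0\le x_1(t)-x_2(t)\le4$ for all $t\ge0$, and $x_1(T)-x_2(T)>4-\delta$ for some $T$.*

*Proof.* Let $K\ge2$ be an integer. Add buses $1,2,3$ to the delay line, with $d_1=d_2=1$ and $d_3=K-1$. Add links $\{1,z_0\}$, $\{2,z_0\}$, and $\{2,3\}$, of weights $1$, $K$, and $1$. Set $\zeta_1=1$ and $\zeta_2=\zeta_3=-1$.

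Direct substitution gives
$$\theta_1-\theta_2=-(Q\theta)_1+\frac1K(Q\theta)_2+\frac{K-1}K(Q\theta)_3,$$
which proves statement 1.

Put $\sigma=\dot x_{z_0}$. Since $\dot x=e^{tQ}\zeta$, we have $|\sigma|\le1$. Variation of constants for the differences $x_i-x_{z_0}$, $i=1,2,3$, gives
$$x_1(t)-x_2(t)=\int_0^t\Big[e^{-s}\big(1-\sigma(t-s)\big)+g(s)\big(1+\sigma(t-s)\big)\Big]\,ds.\tag{3}$$
Here $g(s)$ is the first entry of $e^{sA}\mathbf 1$, where
$$A=\begin{pmatrix}-(K+1)&1\\ \frac1{K-1}&-\frac1{K-1}\end{pmatrix}.$$
Equivalently, $g(s)$ is the probability that the Markov chain generated by $Q$, started at bus 2, has not reached $z_0$ by time $s$.

Since $-A^{-1}\mathbf 1=(1,K)^{\mathsf T}$, we have $\int_0^\infty g=1$. Hence (3) lies in $[0,4]$. Conditioning on the first jump gives
$$g(s)\le e^{-(K+1)s}+\frac1{K+1},\qquad\text{so}\qquad\int_0^Hg\le\frac{1+H}{K+1}.$$

Choose integers $H$, then $K$, then $T_1$ large, and put $T=T_1+H$. In this way we ensure that
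$$2\int_0^He^{-s}\,ds+2\int_H^Tg(s)\,ds>4-\delta.\tag{4}$$

Now let $M\to\infty$ and then $N\to\infty$. Lemma 12 applies, since the two branches exchange bounded power with $z_0$. Together with $|\sigma|\le1$, it shows that $\sigma$ converges weakly to $+1$ on $[0,T_1]$ and to $-1$ on $[T_1,T]$. The kernels in (3) do not depend on $M$ or $N$. So (3), evaluated at $T$, converges to the left side of (4). ∎

*Proof of Theorem 5, classes 1 and 2.* Take the tree of Lemma 13 with $\delta\le1$ and zero pre-fault phases. Join buses 1 and 2 by a lossless line with a small rational coefficient $\mu\le1/2$. This prototype has one cycle, and $\|F(\theta)-Q\theta\|_\infty\le\mu$. Choose $C>4T$ so large that $\|Q\theta\|_\infty\le3$ forces all link differences below $C$.

*Static margin.* Suppose $\theta\in\partial\widehat S$ and $\operatorname{sp}(F)\le\gamma/2$. Then $\|Q\theta\|_\infty\le3$, so the active constraint is $|\theta_1-\theta_2|=\gamma$. Lemma 13 gives $\gamma\le2\operatorname{sp}(F)+2\mu$. Thus $\hat r\ge\gamma/2-\mu$. By Lemma 10, the realizations have $r_{\rm st}\ge\gamma/2-2\mu$ for large $\ell$.

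*Transient.* Let $\xi=r\zeta$ with $r=\gamma/(4-\delta)$, and apply Lemma 10 with $\eta=\mu$. Because $e^{tQ}$ is row-stochastic,
$$\|\theta(t)-rx(t)\|_\infty\le2\mu t$$
while the link differences are at most $C$. This estimate keeps them at most $4T$ on $[0,T]$, so it holds on that whole interval. For small $\mu$, it yields $\theta_1(T)-\theta_2(T)>\gamma$.

Choosing $\delta$ and then $\mu$ small makes $r/r_{\rm st}<\frac12+\varepsilon$. This proves the claim for class 1, and Lemma 11 transfers it to class 2. ∎

### C. A Tree with Small Loss Angles

A link with $\chi>0$ can absorb unlimited power from a bus, but it can deliver at most $c/\chi$. Behind such a link, a delay line can steer the frequency while adding almost nothing to the available steady-state supply.

*Proof of Theorem 5, class 3.* Fix $0<\delta\le1/4$, and put
$$r=\tfrac12+\delta,\qquad\chi=\tan\phi,\qquad X=\chi^{-1}\ln(6/\delta).$$
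Choose $H$ with $\delta H>X+2+\pi$. Then choose $K$ and $T_1$ so that
$$\big(1+\tfrac74\delta\big)\big(1-e^{-T_1/K}\big)-\frac{X+1+2H}K\ge1+\delta.\tag{5}$$
Put $T=T_1+H$. The parameters $N,M,C,\ell$ will be taken large, in that order.

*Prototype.* Add buses $1,2,3$ to the delay line, with $d_1=d_2=1$ and $d_3=\delta$. Connect bus 3

- to bus 1, by a link of weight $1/K$;
- to $z_0$, by a link with parameter $\chi$ and weight $\delta\chi$;
- to bus 2, by a lossless line with coefficient $2/\sin\gamma$.

Before the fault, the line carries one unit of power from bus 3 to bus 2, and all phases other than $\theta_2$ are zero.

Let $f$ be the flow on this line minus $1$. The line is at its limit when $f=1$ or $f=-3$. Put $q=(\theta_1-\theta_3)/K$ and $x=\theta_3-\theta_{z_0}$. Then
$$F_1=-q,\qquad F_2=f,\qquad\delta F_3=q-f-\delta(e^{\chi x}-1).\tag{6}$$

*Static margin.* Suppose $\theta\in\partial\widehat S$ and $\operatorname{sp}(F)\le1$, so that $\|F\|_\infty\le2$. The flow on each link with $\chi=0$ is, up to sign, a partial sum of the numbers $d_iF_i$. Also,
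$$\delta(e^{\chi x}+e^{-\chi x}-2)=-\sum_id_iF_i.$$
All link differences are therefore bounded independently of $C$. For large $C$, the line must be the edge at its limit. Since $|f|\le2$, we have $f=1$. Equation (6) gives
$$2=F_2-F_1-\delta F_3-\delta(e^{\chi x}-1)\le2\operatorname{sp}(F)+3\delta.$$
Hence $\hat r\ge1-\frac32\delta$, and $r_{\rm st}\ge1-2\delta$ for large $\ell$.

*Transient.* Take $\xi_1=r$, $\xi_2=-r$, and $\xi_3=0$, and drive the delay line by $-r\zeta$. Suppose that the trajectory of the realization stays in $\operatorname{cl}S$ on $[0,T]$.

By Lemma 2, all frequencies have magnitude at most $r$, so the link differences are at most $2T\le C$. Apply Lemma 10 with $\eta=\min\{\delta/4,1/M\}$. Then $|q|\le2$ and $|F_3|\le1$. Since $-3\le f\le1$, equation (6) yields
$$q-1\le\delta e^{\chi x}\le6.\tag{7}$$
In particular, $x\le X$.

The power exchanged between $z_0$ and the lossy link is bounded independently of $M$, because $|x|\le2T$. For large $N$ and $M$, Lemma 12 therefore gives
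$$\big|\theta_{z_0}(t)+r(T_1-|t-T_1|)\big|\le1\qquad(t\le T).$$
Using $x\le X$ and $\dot\theta_3\ge-r$, we obtain
$$0\le\theta_3(t)+rt\le X+1\qquad(t\le T_1).\tag{8}$$

On $[0,T_1]$, the function $u=\theta_1+rt$ consequently satisfies $\dot u\ge2r-\eta-u/K$. Hence
$$q(T_1)\ge(2r-\eta)(1-e^{-T_1/K})-\frac{X+1}K.$$
Since $|\dot q|\le2/K$, condition (5) gives $q(T)\ge1+\delta$. By (7), $x(T)\ge0$. Combining this with (8), we find
$$\theta_3(T)-\theta_3(T_1)\ge rH-X-2.$$
Meanwhile, $\dot\theta_2\le1-r+\eta$. Over $[T_1,T]$, the line angle $\theta_3-\theta_2$ therefore increases by at least
$$(2r-1-\eta)H-X-2\ge\delta H-X-2>\pi.$$
This contradicts its limit, so the trajectory leaves $\operatorname{cl}S$.

Finally, $r/r_{\rm st}\le(\frac12+\delta)/(1-2\delta)$, which tends to $1/2$ as $\delta\to0$. ∎

### D. Loss of Synchronism

To make the overshoot permanent, we let it change the winding number of a cycle. The mechanism is the familiar hysteresis of a superconducting loop with one Josephson junction. After the slip, the two lines feeding a load are so far out of phase that they cannot supply it.

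*Proof of Theorem 6.* Take the tree of Lemma 13 with $\delta\le1$, and fix an integer $R\ge10$. Choose $r$ so that
$$\sup_{t\ge0}r\big(x_1(t)-x_2(t)\big)=R+2\pi.$$
Then $r<(R+2\pi)/(4-\delta)$. Fix an interval $J$ of positive length on which $r(x_1-x_2)\ge R+6$.

*Prototype.* Add the following three buses, where $\Lambda$ and $\mu$ are positive rationals.

| Bus | $d_i$ | Connections |
|---|---|---|
| 4 | $\mu$ | line to bus 1 with coefficient $\mu\Lambda R$; link to bus 2 with weight $\mu\Lambda$ |
| 5 | $\mu^2$ | links to buses 1 and 4, each with weight $\mu^2\Lambda$ |
| 6 | $\mu^3$ | lines to buses 1 and 5, each with coefficient $\mu^3\Lambda$ |

All pre-fault phases are zero except $\theta_6^0=-\pi/6$. Thus bus 6 draws a load $\mu^3\Lambda$, supplied equally by buses 1 and 5. Write
$$b=\theta_1-\theta_2,\qquad\psi=\theta_1-\theta_4,\qquad u=\theta_1-\theta_5,$$
$$\Phi(\psi)=\psi+R\sin\psi,\qquad\Sigma=\sin(\theta_1-\theta_6)+\sin(\theta_5-\theta_6).$$

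As $\mu\to0$, the field $F$ converges to a field $F^0$, uniformly on the set where the link differences are at most $C$. On the tree, $F^0=Q\theta$. On the added buses,
$$F_4^0=\Lambda(\Phi(\psi)-b),\qquad F_5^0=\Lambda(2u-\psi),\qquad F_6^0=\Lambda(\Sigma-1).\tag{9}$$

The bounds on link differences obtained below depend only on the tree and $R$. Choose $C\ge R+1$ larger than those bounds. Next choose
$$\Lambda>\max\{100(C+r+2),\ 2\pi/|J|\}.$$
Then take $\mu$ small and $\ell$ large.

*Static margin.* Suppose $\theta\in\partial\widehat S$ and $\operatorname{sp}(F)\le R/2$. Then $\|F^0\|_\infty\le R+1$. This bounds the link differences in the tree. By (9), it also gives
$$|\Phi(\psi)-b|,\quad|2u-\psi|,\quad|\Sigma-1|\ \le\ 0.01.$$
Since $|\psi|\le\pi/2$, the other link differences $b-\psi$, $u$, and $u-\psi$ are bounded too. Hence some line is at its limit.

We have $|u|<\pi/3$. If a line at bus 6 had angle $\pm\pi/2$, then $|\Sigma|\ge1+\cos(\pi/3)$, which is impossible. Therefore $|\psi|=\pi/2$, and so $|b|>R+1$. Lemma 13 now gives $\operatorname{sp}(F^0)>(R+1)/2$, a contradiction for small $\mu$.

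Thus $\hat r>R/2$, and $r_{\rm st}>R/2$ for large $\ell$.

*The slip.* Apply $r\zeta$ on the tree and no disturbance elsewhere. Consider the maximal time interval on which all link differences are below $C$.

By Lemma 10, the buses of the prototype obey $\dot\theta=F^0(\theta)+\xi$ on this interval, up to an error as small as we wish. The semigroup $e^{tQ}$ decays exponentially modulo rotation. The phase differences in the tree therefore stay within $0.1$ of those of $rx(t)$, which are bounded for all time. In particular,
$$-0.1\le b\le R+2\pi+0.1,\qquad b\ge R+5\ \text{ at times in }J.$$
Since $|\dot\theta_1|\le C+r+1$, our choice of $\Lambda$ gives
$$\dot\psi=\Lambda\big(b-\Phi(\psi)+e_1\big),\qquad\dot u=\Lambda(\psi-2u+e_2),\qquad|e_1|,|e_2|\le0.01.\tag{10}$$

It follows that $\dot\psi>0$ at $\psi=-\pi/2$ and at $\psi=3\pi/2$, while $\dot\psi<0$ at $\psi=5\pi/2$. Thus $\psi$ stays in $(-\pi/2,5\pi/2)$, and (10) gives $|u|\le5$. The link differences never reach $C$, so all these estimates hold for every $t\ge0$.

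On $[-\pi/2,3\pi/2]$, we have $\Phi\le R+\pi$. During $J$, therefore, $\dot\psi\ge\Lambda$ as long as $\psi\le3\pi/2$. Since $\Lambda|J|>2\pi$, the angle $\psi$ enters $(3\pi/2,5\pi/2)$. It never leaves that interval.

*The load.* By (10), eventually $|u-\pi|\le\pi/4+0.01$. From then on,
$$|\Sigma|\le2|\cos(u/2)|\le2\sin(\pi/8+0.005)<0.8.$$
Equation (9) gives $\dot\theta_1-\dot\theta_6\ge0.19\Lambda$ for all large $t$.

Finally,
$$\frac r{r_{\rm st}}<\frac{2(R+2\pi)}{(4-\delta)R},$$
which is less than $\frac12+\varepsilon$ for small $\delta$ and large $R$. Lemma 11 makes the lines and droop coefficients identical. ∎

## VI. Conclusion

For steps bounded in the droop-weighted ∞-norm, the maximum frequency deviation certifies the largest fraction of the static margin that is valid for all networks of the form (1). That fraction is one half. One cycle, or arbitrarily small loss angles, already forces it. Lossless trees admit a substantially better certificate.

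The examples are worst cases. They use widely separated time scales, and we have not bounded their size. In Theorem 6, the load that loses synchronism is a small part of the network. We also do not claim that the constants in Theorem 7 are optimal. It remains open to find the exact ratio for lossless trees, and to determine how quickly the general ratio can approach one half as the number of buses grows.

## Appendix: Proof of Lemmas 10 and 11

*Proof of Lemma 10.* We first prove an estimate for one path. For $\chi>0$, it uses the Cole–Hopf substitution, a standard tool for phase equations [13].

*Path estimate.* Write $E=E_\chi$, and let $\vartheta_0,\dots,\vartheta_\ell$ be the phases along the path. Up to a constant absorbed in $p$, the power entering a line with angle $y$ is $\ell c\,h(y)$, where
$$h(y)=\sin y+\chi(1-\cos y)=E(y)+O(|y|^3).$$
The function $h$ is increasing on $[-\gamma,\gamma]$.

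Suppose that all path angles have magnitude at most $\gamma$, that $|\vartheta_0-\vartheta_\ell|\le C$, and that $|v_k|\le W$ at the interior buses. We claim that all path angles are $O(1/\ell)$, and that
$$\ell c\,h(\vartheta_0-\vartheta_1)=cE(\vartheta_0-\vartheta_\ell)+O(1/\ell).\tag{11}$$
The constants depend only on $c,\chi,C,W$. By symmetry, the same then holds at the other end.

Normalize $\vartheta_0=0$. For $0<k<\ell$, put
$$\mathcal N_k(\vartheta)=h(\vartheta_k-\vartheta_{k-1})+h(\vartheta_k-\vartheta_{k+1}).$$
The bus equations give $|\mathcal N_k(\vartheta)|\le W/(c\ell^3)$. Define comparison profiles by
$$E(-\vartheta_k^\pm)=\frac k\ell E(-\vartheta_\ell)\mp A\,\frac{k(\ell-k)}{\ell^3}.$$
When $\ell$ is large in terms of $A$, these profiles are well defined and bounded, and their increments are $O(1/\ell)$. The constants in these bounds do not depend on $A$. The identity
$$E(s-s')=e^{\chi s}\big(E(-s')-E(-s)\big)$$
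gives
$$\mathcal N_k(\vartheta^\pm)=\pm2Ae^{\chi\vartheta_k^\pm}\ell^{-3}+O(\ell^{-3}).$$
For a sufficiently large constant $A$, we therefore have $\mathcal N_k(\vartheta^-)<\mathcal N_k(\vartheta)<\mathcal N_k(\vartheta^+)$.

At an interior maximum of $\vartheta-\vartheta^+$, monotonicity of $h$ would give $\mathcal N_k(\vartheta)\ge\mathcal N_k(\vartheta^+)$. The profiles agree at both ends, so $\vartheta\le\vartheta^+$. Similarly, $\vartheta\ge\vartheta^-$. Hence
$$E(-\vartheta_k)=\frac k\ell E(-\vartheta_\ell)+O(k/\ell^2).$$
This bounds all path angles by $O(1/\ell)$, and the case $k=1$ gives (11).

*Statement 1.* We need only consider realizations with $r_{\rm st}\le\hat r$. Follow the curve of Lemma 3, on which $\|v\|_\infty\le2\hat r$. Stop when the original phases first reach $\partial\widehat S$, or at the end of the curve.

The path estimate applies at the stopping point. For large $\ell$, no new line is at its limit there, so in either case the original phases lie on $\partial\widehat S$. By (11), $F=v+O(1/\ell)$ on the original buses. Therefore $\hat r\le r_{\rm st}+O(1/\ell)$.

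*Statement 2.* Let $W-1$ be the supremum of $\|F+\xi\|_\infty$ over all states with link differences at most $C$. This supremum is finite.

Run the trajectory until a path angle reaches magnitude $\gamma$, or the frequency of an original bus reaches magnitude $W$. Up to that time, the frequency at each new bus obeys a consensus equation with nonnegative weights. These frequencies start at zero, so the maximum principle bounds them by $W$.

The path estimate then shows that the path angles are $O(1/\ell)$, and that the original buses satisfy $\dot\theta=F+\xi+O(1/\ell)$. The constants do not depend on time. For large $\ell$, neither stopping event can occur while the link differences are at most $C$. ∎

*Proof of Lemma 11.* We replace buses by cliques, a device also used to construct dense Kuramoto networks [14].

Choose a positive integer $m$ such that every $k_{ij}=ma_{ij}/d_i$ is an integer. Let $\nu$ be a large, sufficiently divisible integer. Replace bus $i$ by a clique of $\nu d_i$ buses, each with $d=m$ and injection $mp_i/d_i$.

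For each line $\{i,j\}$, cover the two classes by $\nu ma_{ij}/(k_{ij}k_{ji})$ vertex-disjoint complete bipartite graphs. Each has $k_{ji}$ vertices in class $i$ and $k_{ij}$ vertices in class $j$. Give every line coefficient $1$. Each bus of class $i$ then has $k_{ij}$ neighbors in class $j$, and statements 1 and 2 follow by substitution in (1).

For statement 3, consider boundary states of these networks with $\operatorname{sp}(v)$ bounded as $\nu\to\infty$. By Lemma 3, $v$ is bounded. The net flow from any bus into its own clique is then bounded by a constant $K$ independent of $\nu$.

Apply this bound at the highest and the lowest phase of class $i$, and use $\sin s\ge2s/\pi$ on $[0,\pi/2]$. Adding the two inequalities gives
$$\nu d_i(\theta_{\max}-\theta_{\min})\le\pi K.$$
The phases within each class thus coalesce. For large $\nu$, a line at its limit must join two different classes.

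Along a subsequence, the class phases converge modulo rotation to a point $\bar\theta\in\partial S$ of the original network. Flows inside a clique cancel when $v$ is averaged over that clique, so the class averages converge to $v(\bar\theta)$. Averaging does not increase $\operatorname{sp}$. By Lemma 3, the lower limit of the new static margins is therefore at least the original margin. ∎
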